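# The Limits of Lorenz-Area Rigidity: Betweenness and Two-Class Societies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei proved that the Gini ordering is the only continuous, nontrivial, complete preorder on Lorenz curves that satisfies weak Lorenz dominance and both primal and dual independence. This paper weakens primal independence to betweenness, and dual independence to weak betweenness for pairs of two-class societies. Exactly one further family of orderings appears. It contains the income-share orderings and the Kolkata ordering, and strict dominance eliminates it. The proof rests on a continuity-free classification of contour sets, on curves whose incomes are bounded away from zero and infinity. Examples mark the limits of these results.

## 1. Introduction and the main theorems

This paper asks how much of the independence axioms is needed to single out the Gini coefficient. Lorenz curves can be mixed in two ways, by averaging the curves or by averaging their inverses. Aaberge [1], following Yaari's dual theory [13], proposed that independence for both mixtures characterizes the Gini ordering. Wei found counterexamples to the one-sided representations used in that argument [11], and then proved the combined statement by a second-variation method [12].

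Independence makes indifference classes both flat and parallel. The betweenness axiom of Chew [5] and Dekel [6] keeps only flatness: a mixture of two alternatives is ranked between them. Under betweenness, the global affine representatives on which [12] is built need not exist. We weaken the dual axiom further, by imposing it only on societies with two income levels. Two is the least meaningful number, since a society with one income level is perfectly equal.

We classify all orderings that satisfy these weaker axioms together with Wei's remaining ones. Besides the Gini ordering, there are only the *benchmark orderings*, which rate a society by the least equal member of a fixed chain of two-class societies that Lorenz dominates it. Wei's theorem follows, as does a joint characterization of the Gini coefficient and the Kolkata index [3, 8].

The closest related work concerns risk functionals. Kou and Peng [9] and Wang and Wei [10] classify distortion functionals with convex level sets, so they assume affinity in one of the two charts. Benchmark indices are Lorenz-curve analogues of Λ-quantiles, which Bellini and Peri [4] characterize by a locality axiom. From [12] we borrow the weighted norm of Section 3 and the use of boundary layers to exclude endpoint slopes. The central step is different: it is a functional equation for polygons.

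Section 2 constructs the examples. Sections 3 and 4 prove the classifications.

### 1.1 Domain, axioms, and the main theorems

**Definition 1 (Curves and mixtures).** Let $\mathcal L$ be the set of continuous, nondecreasing, convex functions on $[0,1]$ with $L(0)=0$ and $L(1)=1$, equipped with the uniform topology. Let $\mathcal L^\uparrow$ consist of its strictly increasing members, and put
$$\mathcal B=\{L\in\mathcal L: L'(0)>0,\ L'(1)<\infty\}.$$
The one-sided slopes $L'(0)$ and $L'(1)$ are the lowest and highest incomes relative to the mean. Write $E(x)=x$, $A(f)=\int_0^1f$ and $J=1-2A$. The *Gini ordering* is the one represented by $A$.

For $0<\lambda<1$, the *primal mixture* of $L,M\in\mathcal L$ is $\lambda L+(1-\lambda)M$. The *dual mixture* of $L,M\in\mathcal L^\uparrow$ is
$$L\oplus_\lambda M=(\lambda L^{-1}+(1-\lambda)M^{-1})^{-1}.$$

**Definition 2 (Two-class curves and benchmarks).** The *two-class curves* are
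$$K_{a,b}(x)=\max\{ax,\ 1-(1-x)/b\},\qquad a,b\in(0,1).$$
The kink $(p,q)$ of $K_{a,b}$ ranges over the triangle $0<q<p<1$, and
$$a=\frac qp,\qquad b=\frac{1-p}{1-q},\qquad p=\frac{1-b}{1-ab}.\tag{1}$$
A *benchmark* is a pair of strictly increasing maps $t\mapsto a_t$, $t\mapsto b_t$ from $(0,1)$ to $(0,1)$ with $a_tb_t=t$. Write $K_t=K_{a_t,b_t}$, with kink $(p_t,q_t)$. In this society the poor earn $t$ times as much as the rich. The *benchmark ordering* is represented by
$$I(L)=\inf\{t\in(0,1):L\le K_t\},\qquad \inf\varnothing=1.$$

Holding $p_t=p$ fixed gives the ordering by the income share $L(p)$. Holding $q_t=q$ fixed gives the ordering by $-L^{-1}(q)$, where $L^{-1}(q)$ is the unique solution of $L(x)=q$. Taking $a_t=b_t=\sqrt t$ gives the *Kolkata ordering*, represented by $-k$, where $k+L(k)=1$.

For either mixture, *independence* means that mixing two curves with a common third curve, with the same weight, does not change their ranking. Let $N$ be a mixture of $L$ and $M$. *Betweenness* requires
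$$L\sim M\Rightarrow N\sim L,\qquad L\succ M\Rightarrow L\succ N\succ M.$$
This is independence with the third curve equal to $L$ or $M$. *Weak betweenness* requires only that $L\succsim M$ imply $L\succsim N\succsim M$.

**Axiom 1 (Complete preorder).** The relation $\succsim$ on $\mathcal L$ is complete and transitive.

**Axiom 2 (Continuity).** Its graph is closed.

**Axiom 3 (Weak dominance).** If $L\ge M$ pointwise, then $L\succsim M$.

**Axiom 4 (Nontriviality).** Some pair is strictly ranked.

**Axiom 5 (Primal betweenness).** Betweenness holds for all primal mixtures.

**Axiom 6 (Two-class dual betweenness).** Weak betweenness holds for the dual mixtures of any two two-class curves.

*Strict dominance* means that $L\ge M$ and $L\ne M$ imply $L\succ M$.

**Theorem 1 (Classification under betweenness).** *A relation satisfies Axioms 1–6 if and only if it is the Gini ordering or a benchmark ordering. Distinct benchmarks give distinct orderings. All these orderings satisfy betweenness for every dual mixture.*

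The *reflection* of $L\in\mathcal L^\uparrow$ is $L^*(x)=1-L^{-1}(1-x)$. It exchanges the roles of population and income.

**Corollary 1.** *Assume Axioms 1–6.*

1. *Strict dominance holds exactly for the Gini ordering.*
2. *Primal independence holds exactly for the Gini ordering and the orderings by $L(p)$, $0<p<1$.*
3. *Dual independence holds exactly for the Gini ordering and the orderings by $-L^{-1}(q)$, $0<q<1$.*
4. *The symmetry $L\succsim M\iff L^*\succsim M^*$ holds on $\mathcal L^\uparrow$ exactly for the Gini and Kolkata orderings. Given this symmetry, Axiom 6 is redundant.*

Parts 2 and 3 together give the theorem of [12]. The next two results assume no continuity.

**Definition 3 (Standard).** A set $C\subset\mathcal L$ is a *standard* if:

- (a) $M\ge L\in C$ implies $M\in C$;
- (b) $C$ and $\mathcal L\setminus C$ are convex;
- (c) if two two-class curves both lie in $C$, or both lie outside $C$, then so do their dual mixtures;
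- (d) $C$ contains a curve other than $E$ and omits a curve of $\mathcal B$.

A standard is *full* if (c) holds for all pairs in $\mathcal L^\uparrow$.

**Theorem 2 (Five thresholds).** *For every standard $C$ there are a statistic $\Phi$ among*
$$A(L),\qquad L(p)\ \ (0<p<1),\qquad L'(0),\qquad \frac1{L'(1)},\qquad \frac{L'(0)}{L'(1)}\tag{2}$$
*and a number $c\in(0,\Phi(E))$ such that, for all $L\in\mathcal B$,*
$$\Phi(L)>c\Rightarrow L\in C,\qquad \Phi(L)<c\Rightarrow L\notin C.\tag{3}$$
*If $C$ is full, then (3) holds on all of $\mathcal L$, with $1/\infty=0$. Conversely, each such set $\{\Phi\ge c\}$ is a full standard.*

**Theorem 3 (Real-valued indices).** *Let $W:\mathcal L\to\mathbb R$ represent an ordering that satisfies strict dominance, weak primal betweenness and Axiom 6. Then*
$$A(L)>A(M)\ \Rightarrow\ W(L)>W(M)\qquad(L,M\in\mathcal B).$$
*If weak betweenness holds for every dual mixture, this implication holds on all of $\mathcal L$.*

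## 2. The benchmark obstruction and other examples

Let $V$ be the space of smooth functions on $[0,1]$ that vanish at both endpoints, and let $\omega(x)=x(1-x)$. Let $\mathcal S\subset\mathcal B$ be the convex set of smooth curves with $L'>0$ and $L''>0$ on $[0,1]$. If $L\in\mathcal S$ and $h\in V$, then $L+\varepsilon h\in\mathcal S$ for small $|\varepsilon|$. A *small* perturbation will mean one that has been scaled down in this way.

The hyperbolas
$$H_t(x)=\frac{tx}{1-x+tx}\qquad(0<t<1)$$
belong to $\mathcal S$, and their areas fill $(0,1/2)$. In the coordinates (1), the graph of $H_t$ over $(0,1)$ is the set $ab=t$.

### 2.1 Benchmark orderings satisfy the axioms

**Proposition 1.** *For every benchmark, every $L\in\mathcal L$ and every $t\in(0,1)$,*
$$\operatorname{sgn}(I(L)-t)=\operatorname{sgn}(L(p_t)-q_t).\tag{4}$$
*The benchmark ordering satisfies Axioms 1–5 and betweenness for every dual mixture. It determines its benchmark.*

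*Proof.* For $s<t$ we have $1<a_t/a_s<t/s$, and likewise for $b$. Hence $e(t)=L(p_t)-q_t$ is continuous. A convex function lies below its chords, so $e(t)\le0$ if and only if $L\le K_t$. Since $K_s<K_t$ on $(0,1)$ for $s<t$, the inequality $e(s)\le0$ implies $e(t)<0$.

Thus $e$ is positive below $I(L)$ and negative above it, and it vanishes at $I(L)$ when $I(L)\in(0,1)$. This proves (4). It follows that $I$ is continuous and monotone, and that $I(H_t)=t$. Axioms 1–4 therefore hold. The curve $K_t$ is the pointwise greatest curve indifferent to $H_t$, so the ordering determines the benchmark.

The quantity $L(p_t)-q_t$ is affine in $L$. On $\mathcal L^\uparrow$ it has the sign of $p_t-L^{-1}(q_t)$, which is affine in $L^{-1}$. Let $N$ be a mixture of $L$ and $M$, of either kind. By (4), $I(L)=I(M)$ implies $I(N)=I(L)$. If $I(L)>I(M)$, then (4) gives $I(N)<I(L)$ provided $I(L)<1$, and $I(N)>I(M)$ provided $I(M)>0$.

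It remains to treat the two extreme values. Every curve other than $E$ lies below some two-class curve, and $a_t,b_t>t$. So $I=1$ only at $E$, and $N\ne E$ whenever $M\ne E$.

Suppose $I(M)=0$, and let $b_0=\lim_{t\downarrow0}b_t<1$. If $b_0=0$, then $M\le a_{1/2}$ on $[0,1)$, contrary to continuity at $1$. Hence $b_0>0$ and $a_t\to0$, so that
$$\{I=0\}=\{L:L(1-b_0)=0\}.$$
This set misses $\mathcal L^\uparrow$, and it contains a primal mixture only if it contains both components. ∎

### 2.2 Hypotheses that cannot be removed

**Example 1 (Three convexity conditions do not suffice).** Weak betweenness for both mixtures consists of four conditions: quasi-concavity and quasi-convexity in each chart. With $F=L^{-1}$, Fubini's theorem gives
$$\int_0^1(2\pm x)L(x)\,dx=\int_0^1\!\!\int_{F(y)}^1(2\pm x)\,dx\,dy,\qquad 
\int_0^1(3L\pm L^2)\,dx=\int_0^1(3\pm2y)(1-F(y))\,dy.$$
The first two functionals are affine in $L$, and respectively concave and convex in $F$. The last two are affine in $F$, and respectively convex and concave in $L$. All four are continuous and satisfy strict dominance.

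At a curve of $\mathcal S$, each has derivative $h\mapsto\int wh$ with $w$ nonconstant, so none represents the Gini ordering. Thus any three of the four conditions admit another continuous, strictly monotone ordering, even with full independence on one side.

**Example 2 (A numerical representation is needed in Theorem 3).** Fix a dense sequence $(x_n)$ in $(0,1)$. Rank distinct curves by their values at the first $x_n$ where they differ. This ordering satisfies strict dominance and primal independence.

At any point, a dual mixture takes the common value of its components if they agree there, and a value strictly between theirs otherwise. Hence betweenness holds for every dual mixture. Yet $L+h\succ L$ for $L\in\mathcal S$ and small $h\in V$ with $h(x_1)>0>A(h)$. This also shows that Axiom 2 is needed in Theorem 1.

**Example 3 (Ties can be broken in Theorem 3).** Let $W(L)$ equal $A(L)$, $1+L(1/2)$ or $2+A(L)$, according as $A(L)$ is below, equal to or above $1/4$. This index satisfies strict dominance and betweenness for all mixtures, but it is not a function of $A$.

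**Example 4 (No bound on the population suffices).** Fix $n\ge2$. Let $\mathcal P_n$ consist of the strictly increasing polygonal curves whose kinks have rational abscissas with denominators at most $n$. It includes every society of at most $n$ persons with positive incomes. We construct an ordering, other than the Gini ordering, that satisfies Axioms 1–5, strict dominance, and dual betweenness whenever the two curves and their mixture all lie in $\mathcal P_n$.

Put $\delta=n^{-2}$ and $R(L)=\int_0^1x(x-L(x))\,dx\ge0$. Define
$$W=\frac{\delta-J}{1+R}\ \text{ where }J\le\delta,\qquad W=\delta-J\ \text{ where }J\ge\delta.$$
This index is continuous and strictly monotone. For each real $s$, the sign of $W-s$ is that of the affine function $\delta-J-s-\max\{s,0\}R$. This gives Axiom 5. Since $R$ is nonconstant on $\{J=\delta/2\}$, the ordering is not the Gini ordering.

Let $L$, $M$ and $N=L\oplus_\lambda M$ lie in $\mathcal P_n$. Since $A(L)=1-A(L^{-1})$, the functional $J$ is affine under dual mixtures. If $J(N)\ge\delta$, then at most one of the three curves has $J<\delta$, and $W$ ranks them as the Gini ordering does.

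Otherwise $J(N)<\delta$ and, say, $J(L)<\delta$. Concavity of $E-L$ gives $0\le L^{-1}-E\le\|E-L\|_\infty\le J(L)$, and likewise for $N$. Each kink height $y$ of $L$ is a kink height of $N$. The fractions $L^{-1}(y)$ and $N^{-1}(y)$ differ by less than $n^{-2}$, so they coincide.

Every vertex of $L$ therefore lies on $N$. It follows that $L\ge N$, and hence $N\ge M$. The three curves are all equal or all distinct, so strict dominance gives betweenness.

We now turn to the classification. The primal conditions place the boundary of a standard in a hyperplane, described by a concave kernel $\varphi$. Taking dual mixtures of two-class curves on that hyperplane gives one scaling law for $\varphi$ about $0$ and another about $1$. The kernels compatible with both laws, together with the degenerate cases, give the list (2). Continuity then determines how the hyperplanes fit together.

## 3. Proof of Theorem 2: affine separation and the scaling identities

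Throughout this section $C$ is a standard.

### 3.1 Affine separation

Let $\mathcal X$ be the space of continuous functions on $[0,1]$ with $\|h\|_\omega=\sup_{(0,1)}|h|/\omega<\infty$. It contains $E-L$ for every $L\in\mathcal B$. It also contains the tents
$$G_x(s)=\min\{s(1-x),\,x(1-s)\}\qquad(0<x<1).$$

**Lemma 1.** *There is a bounded positive linear functional $T$ on $\mathcal X$ such that $D(L)=T(E-L)$ satisfies*
$$D\le1\text{ on }\mathcal B\cap C,\qquad D\ge1\text{ on }\mathcal B\setminus C.\tag{5}$$
*The kernel $\varphi(x)=T(G_x)$ is positive and concave on $(0,1)$, and $\varphi(x)>1-x$ somewhere. If $L$ is polygonal, with slope jumps $j_i$ at the points $x_i$, then*
$$D(L)=\sum_i j_i\varphi(x_i).\tag{6}$$

*Proof.* Consider the subsets of $\mathcal X$
$$\{h:h\le E-L\text{ for some }L\in\mathcal B\cap C\},\qquad \{h:h\ge E-M\text{ for some }M\in\mathcal B\setminus C\}.$$
By (a) and (d), $C$ contains a two-class curve, so the first set contains $\varepsilon\omega$ for some $\varepsilon>0$. The second set is nonempty by (d). Both are convex by (b), both have interior points, and they are disjoint by (a).

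The Hahn–Banach theorem gives a nonzero bounded $T$ and a constant $\kappa$ with $T\le\kappa$ on the first set and $T\ge\kappa$ on the second. The second set is stable under adding nonnegative functions, so $T$ is positive. Hence $|T(h)|\le\|h\|_\omega T(\omega)$, which forces $T(\omega)>0$ and $\kappa>0$. Rescale so that $\kappa=1$.

The map $x\mapsto G_x(s)$ is concave, and $G_x\ge\omega(x)\,\omega$. So $\varphi$ is concave and positive. Formula (6) follows from $E-L=\sum j_iG_{x_i}$.

Suppose $\varphi(x)\le1-x$ everywhere. Then $D(L)\le\sum j_i(1-x_i)=1-L'(0)$ for polygons. By Lemma 3 in the appendix, $D(L)\le1-L'(0)<1$ throughout $\mathcal B$. This contradicts (5) and (d). ∎

### 3.2 Two scaling identities

Since $\varphi$ is positive and concave, $\varphi(x)/x$ is nonincreasing and $\varphi(x)/(1-x)$ is nondecreasing. The set where $\varphi(x)>1-x$ is therefore an interval $(x_0,1)$ with $x_0\ge0$. The two-class curves with $D=1$ are exactly
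$$K^x=E-G_x/\varphi(x)\qquad(x_0<x<1).$$
The inverse of $K^x$ has slopes $u(x)>1>b(x)$, where
$$\frac1{u(x)}=1-\frac{1-x}{\varphi(x)},\qquad \frac1{b(x)}=1+\frac x{\varphi(x)}.\tag{7}$$
Both $u$ and $b$ are continuous and nonincreasing. The kink height $y(x)=x/u(x)$ is continuous and strictly increasing. It tends to $0$ as $x\downarrow x_0$, because either $x_0=0$ or $\varphi(x_0)=1-x_0$. Its range is thus an interval $(0,\bar y)$.

For $v\in(0,\bar y)$, let $u_v$ and $b_v$ be the inverse slopes of the curve in this family with kink height $v$. They satisfy
$$v(u_v-b_v)=1-b_v,\qquad(1-v)(u_v-b_v)=u_v-1.\tag{8}$$
Put $f(\xi)=\varphi(\xi)/\xi$ and $g(\xi)=\varphi(1-\xi)/\xi$.

**Lemma 2.** *For each $x\in(x_0,1)$ there are constants $P_x,Q_x,\tilde P_x,\tilde Q_x$ such that*
$$f\bigl(u(x)\,v\bigr)=P_x+\frac{Q_x}{1-b_v}\qquad(0<v<y(x)),\tag{9}$$
$$g\bigl(b(x)(1-v)\bigr)=\tilde P_x+\frac{\tilde Q_x}{u_v-1}\qquad(y(x)<v<\bar y).\tag{10}$$

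*Proof.* We first show that
$$D(K^{x'}\oplus_\lambda K^x)=1\qquad(x'\ne x).\tag{11}$$
Multiply the gaps $E-K^x$ and $E-K^{x'}$ by a number $\theta$ close to $1$. By (5), the resulting two-class curves both lie in $C$ if $\theta<1$, and both lie outside $C$ if $\theta>1$. By (c) and (5), their dual mixture has $D\le1$ in the first case and $D\ge1$ in the second. The mixture is a polygon with two kinks that depend continuously on $\theta$. Letting $\theta\to1$ in (6) proves (11).

Write $u,b,y$ for the values at $x$, and let $v=y(x')$. If $v<y$, the inverse of the mixture has successive slopes
$$\sigma_1=u+\lambda(u_v-u),\qquad\sigma_2=u+\lambda(b_v-u),\qquad\sigma_3=b+\lambda(b_v-b).$$
Equation (11) becomes
$$\varphi(v\sigma_1)\Bigl(\frac1{\sigma_2}-\frac1{\sigma_1}\Bigr)+\varphi\bigl(1-(1-y)\sigma_3\bigr)\Bigl(\frac1{\sigma_3}-\frac1{\sigma_2}\Bigr)=1.$$
Take the right derivative at $\lambda=0$. The first bracket vanishes there, so the first term needs only continuity of $\varphi$. Since $b_v\ge b$, the second term needs only the left derivative $\varphi'_-(x)$, which exists by concavity. We obtain
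$$\varphi(uv)\frac{u_v-b_v}{u^2}=\varphi'_-(x)(1-y)(b_v-b)\Bigl(\frac1b-\frac1u\Bigr)+\varphi(x)\Bigl(\frac{b_v-b}{b^2}-\frac{b_v-u}{u^2}\Bigr).$$
By (8), the left side is $f(uv)(1-b_v)/u$. The right side is affine in $b_v$, with coefficients depending only on $x$. This proves (9).

If $v>y$, the slopes are
$$\sigma_1=u+\lambda(u_v-u),\qquad\sigma_2=b+\lambda(u_v-b),\qquad\sigma_3=b+\lambda(b_v-b),$$
and (11) becomes
$$\varphi(y\sigma_1)\Bigl(\frac1{\sigma_2}-\frac1{\sigma_1}\Bigr)+\varphi\bigl(1-(1-v)\sigma_3\bigr)\Bigl(\frac1{\sigma_3}-\frac1{\sigma_2}\Bigr)=1.$$
Since $u_v\le u$, the right derivative of the first term again involves only $\varphi(x)$ and $\varphi'_-(x)$. It is affine in $u_v$, with coefficients depending only on $x$. By (8), the right derivative of the second term is $g(b(1-v))(u_v-1)/b$. This proves (10). ∎

### 3.3 Classification of the kernel

**Proposition 2.** *The kernel $\varphi(x)$ is a positive multiple of one of*
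$$x(1-x),\qquad G_p(x)\ \ (0<p<1),\qquad 1-x,\qquad x,$$
*or else it equals $(\beta+1)(1-x)+\beta x$ for some $\beta>0$.*

*Proof.* *(i) The degenerate cases.* Let $(0,p_-)$ be the largest initial interval on which $\varphi(x)/x$ is constant. Let $(p_+,1)$ be the largest final interval on which $\varphi(x)/(1-x)$ is constant. Either interval may be empty. Since $\varphi>0$, we have $p_-\le p_+$. If $p_-=p_+$, then $\varphi$ is a multiple of a tent, of $1-x$, or of $x$.

Assume from now on that $p_-<p_+$. If $\varphi(x)/x$ takes the same value at two points, concavity and monotonicity make it constant to the left of the larger one. Hence it is strictly decreasing on $(p_-,1)$. Likewise, $\varphi(x)/(1-x)$ is strictly increasing on $(0,p_+)$.

Moreover $x_0<p_+$, since for $p_+<1$ the latter ratio attains its maximum at $p_+$. By (7), both $u$ and $b$ are strictly decreasing on the nonempty interval
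$$Z=(\max\{x_0,p_-\},\,p_+).$$

*(ii) Scaling about $0$.* Fix $z\in Z$. As $v$ runs through $(0,y(z))$, the point $\xi=u(z)v$ runs through $(0,z)$, where $f$ is nonconstant. Thus $Q_z\ne0$.

For $x\in Z$ with $x\ge z$, eliminate $1/(1-b_v)$ between the instances of (9) at $x$ and at $z$. This shows that $f(\rho\xi)$ is an affine function of $f(\xi)$ on $(0,z)$, where $\rho=u(x)/u(z)$. These ratios fill a nondegenerate interval with endpoint $1$. Lemma 4 in the appendix gives $\xi f'=c_0+c_1f$ on $(0,z)$. With $\gamma=1+c_1$, this reads
$$x\varphi'(x)=c_0x+\gamma\varphi(x).\tag{12}$$
Solutions of (12) are real analytic for $x>0$. Since $z\in Z$ was arbitrary, $\varphi$ is analytic on $(0,p_+)$.

*(iii) Scaling about $1$.* As $v$ runs through $(y(z),\bar y)$, the point $1-b(z)(1-v)$ runs through
$$\Omega_z=\bigl(z,\ z+b(z)(\bar y-y(z))\bigr).$$
The ratio $\varphi(x)/(1-x)$ is nonconstant there, so $\tilde Q_z\neq0$. Use (10) at $z$ and at points $x\le z$ of $Z$, with $\rho=b(x)/b(z)$. Lemma 4, applied to $g$, gives constants $\tilde c_0,\tilde\gamma$ with
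$$(x-1)\varphi'(x)=\tilde c_0(x-1)+\tilde\gamma\varphi(x)\qquad(x\in\Omega_z).\tag{13}$$
In particular, $\varphi$ is analytic on $\Omega_z$.

If $p_+<1$, the length of $\Omega_z$ has a positive limit as $z\uparrow p_+$. Then $p_+\in\Omega_z$ for some $z$, and analyticity makes $\varphi(x)/(1-x)$ constant on $\Omega_z$. This is a contradiction, so $p_+=1$. By the identity theorem, (12) and (13) hold on all of $(0,1)$.

*(iv) Compatibility.* Differentiating each equation twice gives
$$x\varphi'''=(\gamma-2)\varphi'',\qquad(x-1)\varphi'''=(\tilde\gamma-2)\varphi''.$$
Subtraction yields $\varphi'''=(\gamma-\tilde\gamma)\varphi''$, and hence $[(\gamma-\tilde\gamma)x-(\gamma-2)]\varphi''=0$.

If $\varphi''\not\equiv0$, then $\gamma=\tilde\gamma=2$ and $\varphi$ is quadratic. By (12) and (13) it vanishes at both endpoints, so it is a multiple of $x(1-x)$.

Otherwise $\varphi=\alpha(1-x)+\beta x$, where $\alpha,\beta>0$ because $p_-<p_+$. For polygons, (6) gives
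$$D(L)=\alpha(1-L'(0))+\beta(L'(1)-1).\tag{14}$$
Apply (11) to two distinct points of $Z$. The endpoint slopes $\sigma_1,\sigma_3$ of the mixed inverse are nonconstant affine functions of $\lambda$, and they satisfy
$$\beta\sigma_1-\alpha\sigma_3=(1-\alpha+\beta)\,\sigma_1\sigma_3.$$
Comparing the coefficients of $\lambda^2$ gives $\alpha=\beta+1$. ∎

### 3.4 Completion of the proof of Theorem 2

We have $A(G_x)=x(1-x)/2$ and $G_x(p)=G_p(x)$. By Proposition 2, on polygons $D$ is a positive multiple of one of
$$A(E-L),\qquad p-L(p),\qquad 1-L'(0),\qquad L'(1)-1,$$
or else it equals $1+\beta L'(1)-(\beta+1)L'(0)$. Lemma 3 extends each formula to $\mathcal B$. In every case, $1-D$ has the sign of $\Phi-c$ for a statistic $\Phi$ in (2) and a constant $c$. Since $D(E)=0$ and $D(K^x)=1$, we have $0<c<\Phi(E)$. Now (5) gives (3) on $\mathcal B$.

Suppose that $C$ is full, and let $L\in\mathcal L$. Let $L_n$ be the polygon interpolating $L$ at the points $i/n$. The curves $(1-1/n)L_n+E/n$ belong to $\mathcal B$ and lie above $L$, and their values under $\Phi$ tend to $\Phi(L)$. By (a), $\Phi(L)<c$ therefore implies $L\notin C$.

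Suppose instead that $\Phi(L)>c$ and $L\notin C$. Choose $N\in\mathcal B\setminus C$, and put
$$M_1=(1-\varepsilon)L+\varepsilon N,\qquad M_2=M_1\oplus_{1-\eta}N.$$
Both curves lie outside $C$. The first mixture makes the slope at $0$ positive. The second keeps it positive and makes the slope at $1$ finite. Thus $M_2\in\mathcal B$.

As $\varepsilon\to0$, $M_1$ tends to $L$ uniformly and in both endpoint slopes. As $\eta\to0$, $M_2$ tends to $M_1$ in the same sense. Taking first $\varepsilon$ and then $\eta$ small gives $\Phi(M_2)>c$, which contradicts (3) on $\mathcal B$.

For the converse, put $F=L^{-1}$. The five conditions $\Phi(L)\ge c$ have the following forms in the two charts.

| In terms of $L$ | In terms of $F$ |
|---|---|
| $A(L)\ge c$ | $A(F)\le1-c$ |
| $L(p)\ge c$ | $F(c)\le p$ |
| $L'(0)\ge c$ | $F'(0)\le1/c$ |
| $L'(1)\le1/c$ | $F'(1)\ge c$ |
| $L'(0)\ge cL'(1)$ | $F'(1)\ge cF'(0)$ |

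Each inequality, and its negation, is preserved by averaging, also when a slope is infinite. Each $\Phi$ is monotone, and the curves $H_t$ verify (d). ∎

## 4. Classification and Lorenz-area representation

### 4.1 Proof of Theorem 1

Area is affine under both mixtures, so the Gini ordering has all the stated properties. Proposition 1 covers the benchmark orderings. Conversely, assume Axioms 1–6.

*(i) The indifference class of a smooth curve.* Fix $L\in\mathcal S$. The curves not indifferent to $L$ form a nonempty open set. Since $\mathcal S$ is dense (Appendix A), this set contains some $M\in\mathcal S$. Prolong the segment from $M$ to $L$ slightly beyond $L$, within $\mathcal S$. By Axiom 5, its two ends lie strictly on opposite sides of $L$. Call them $M^+\succ L\succ M^-$.

The set $\{M:M\succsim L\}$ is therefore a standard. Take $\Phi$ and $c$ from Theorem 2. For small $\varepsilon$, the curve
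$$x\mapsto\max\{\varepsilon x,\ M^+(x)-\varepsilon,\ 1-(1-x)/\varepsilon\}$$
belongs to $\mathcal B$ and lies within $\varepsilon$ of $M^+$, so it is preferred to $L$. Its endpoint slopes are $\varepsilon$ and $1/\varepsilon$. Since $c>0$, this excludes the last three statistics in (2).

Thus $\Phi$ is area or a point evaluation, and is continuous and affine on $\mathcal L$. By density and Axiom 2, for every $M\in\mathcal L$,
$$\Phi(M)>c\Rightarrow M\succsim L,\qquad\Phi(M)<c\Rightarrow L\succsim M.$$

If $M\succ L$, mix $M$ with a small amount of a curve on which $\Phi<c$. The mixture is still strictly preferred to $L$, so its value is at least $c$. Hence $\Phi(M)>c$. Mixing with $E$ shows in the same way that $L\succ M$ implies $\Phi(M)<c$.

If $M\sim L$, Axiom 5 ranks every mixture of $M$ with $M^+$ strictly above $L$, and every mixture of $M$ with $M^-$ strictly below $L$. Taking limits gives $\Phi(M)=c$. In particular $c=\Phi(L)$. Writing $\Phi_L$ for $\Phi$, we have shown that for all $M\in\mathcal L$,
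$$M\succ L\iff\Phi_L(M)>\Phi_L(L),\qquad L\succ M\iff\Phi_L(M)<\Phi_L(L).\tag{15}$$

*(ii) The two types cannot coexist.* Suppose $\Phi_L$ is evaluation at $p$. Choose a small $h\in V$ with $h(p)>0>A(h)$. By (15) and continuity, $L+h\succ N\succ L-h$ for all $N\in\mathcal S$ near $L$. Hence $\Phi_N\ne A$ for these $N$.

Suppose $\Phi_L=A$. Choose small, nonzero, nonnegative $h_1,h_2\in V$ with disjoint supports. For all $N\in\mathcal S$ near $L$ we have $L+h_i\succ N\succ L-h_i$ for $i=1,2$. If $\Phi_N$ were evaluation at $p$, both $h_1(p)$ and $h_2(p)$ would be positive, which is impossible.

Each type is thus open in the connected set $\mathcal S$, so only one type occurs.

*(iii) The area type.* By Axiom 5, continuity and density,
$$M\succ N\iff M\succ L\succ N\text{ for some }L\in\mathcal S.\tag{16}$$
If every $\Phi_L$ is $A$, then (15) and (16) give the Gini ordering, because the areas of the curves $H_t$ fill $(0,1/2)$.

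*(iv) The evaluation type.* Now each $L\in\mathcal S$ has indifference class $\{M:M(p)=q\}$ for a point $(p,q)$ on its graph. Let $\Gamma$ be the set of these points, written in the coordinates $(a,b)$ of (1). The greatest curve in the class with point $(a,b)$ is $K_{a,b}$. Distinct points of $\Gamma$ therefore belong to distinct classes, and no Lorenz curve passes through two of them.

Suppose distinct points of $\Gamma$ satisfy $a\le a'$ and $b\ge b'$. By (1), $p<p'$. Consider the polygon through $(0,0)$, $(p,q)$, $(p',q')$ and $(1,1)$. Convexity at its first kink is the inequality $a\le a'$, and convexity at its second is $b\ge b'$. It is thus a Lorenz curve through both points, a contradiction.

Any two distinct points of $\Gamma$ are therefore strictly ordered, in the same direction in both coordinates. In particular, the product $ab$ is injective on $\Gamma$. It takes every value $t\in(0,1)$, namely at the point belonging to $H_t$. So $\Gamma$ is a benchmark. By (15), (16) and (4),
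$$M\succ N\iff M(p_t)>q_t>N(p_t)\text{ for some }t\iff I(M)>I(N).\qquad∎$$

### 4.2 Proof of Corollary 1

The listed orderings visibly have the stated properties. It remains to examine an arbitrary benchmark ordering.

For part 1, note that $K_t\ge H_t$ and $K_t\neq H_t$, while $K_t\sim H_t$.

For part 2, suppose $p_s\ne p_t$. Choose a small $h\in V$ with $h(p_s)=0<h(p_t)$. Then $H_s+h\sim H_s$ and $H_t+h\succ H_t$. Independence would make $(H_s+H_t+h)/2$ both indifferent and strictly preferred to $(H_s+H_t)/2$. So $p_t$ is constant. For part 3, the same argument applied to $H_s^{-1}$ and $H_t^{-1}$ shows that $q_t$ is constant.

For part 4, reflection exchanges the coordinates $a$ and $b$, so it fixes $H_t$. Symmetry and $K_t\sim H_t$ give $K_{b_t,a_t}\sim H_t$, whence $K_{b_t,a_t}\le K_{a_t,b_t}$. This forces $a_t=b_t=\sqrt t$. Finally, $(L\oplus_\lambda M)^*=\lambda L^*+(1-\lambda)M^*$, so symmetry and Axiom 5 imply Axiom 6. ∎

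### 4.3 Proof of Theorem 3

For $L\in\mathcal S$, the set $\{W\ge W(L)\}$ is a standard. It contains $L$ and omits $L-\varepsilon\omega$ for all small $\varepsilon>0$. Its threshold in Theorem 2 is therefore $c=\Phi(L)$.

For $M\in\mathcal S$, the difference $\Phi(M)-c$ has the sign of $T_L(M-L)$, where $T_L(h)$ is one of the linear functionals
$$A(h),\qquad h(p),\qquad h'(0),\qquad-h'(1),\qquad h'(0)-ch'(1).$$
Each is positive at $\omega$. For $M\in\mathcal S$ we have
$$T_L(M-L)>0\Rightarrow W(M)>W(L),\qquad T_L(M-L)<0\Rightarrow W(M)<W(L).\tag{17}$$
The second implication is (3). The first follows by applying (3) to $M-\varepsilon\omega$ and using strict dominance.

Suppose $T_L\ne A$ for some $L\in\mathcal S$. Choose a small $h\in V$ with $T_L(h)>0>A(h)$, and put $N_s=L+h-s\omega$. For $s$ in a sufficiently short interval $(0,s_0)$, we have $N_s\in\mathcal S$ and
$$W(L+h)>W(N_s)>W(L)>W(L-h).$$
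Since $A(L+h)<A(L-h)$, (17) shows that $T_{N_s}\ne A$. There is consequently a small nonzero $h_s\ge0$ in $V$ with $T_{N_s}(h_s)=0$. Put $M_s=N_s+h_s$, so that $W(M_s)>W(N_s)$.

The functional $T_{M_s}$ is a positive multiple of $T_{N_s}$. Otherwise the two would be linearly independent, and some small $k\in V$ would satisfy $T_{M_s}(k)>0>T_{N_s}(k)$. Then (17) would give the cycle
$$W(M_s+k)>W(M_s)>W(N_s)>W(M_s+k).$$

For $0<s'<s$, it follows that $T_{M_s}(N_{s'}-M_s)>0$, and so $W(N_{s'})>W(M_s)$. The intervals $(W(N_s),W(M_s))$, $0<s<s_0$, are thus nonempty, open and pairwise disjoint. The real line cannot contain uncountably many such intervals.

Hence $T_L=A$ for every $L\in\mathcal S$. Given $M,N\in\mathcal B$ with $A(M)>A(N)$, choose $H_t$ with area strictly between theirs. Then (3) gives $W(M)\ge W(H_t)>W(N)$. If weak betweenness holds for every dual mixture, the standards are full, and the same argument applies to all $M,N\in\mathcal L$. ∎

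## Appendix A. Auxiliary approximation and scaling facts

We use two standard facts, proved in Appendices A and C of [12]. First, inversion is a homeomorphism of $\mathcal L^\uparrow$ onto its image for the uniform topologies. Second, the Bernstein polynomials of any $L\in\mathcal L$ belong to $\mathcal L$ and converge uniformly to $L$. Mixing these polynomials with a small amount of $H_{1/2}$ shows that $\mathcal S$ is dense in $\mathcal L$.

**Lemma 3 (Polygonal approximation).** *Let $L\in\mathcal B$, and let $L_n$ interpolate $L$ linearly at the points $i/n$. Then $\|L_n-L\|_\omega\to0$. In particular, the values, areas and endpoint slopes converge.*

*Proof.* We have $L_n\ge L$ and $L_n\to L$ uniformly, so only the endpoints need attention. For $0<x\le\delta$, convexity gives
$$0\le\frac{L_n(x)-L(x)}x\le\frac{L_n(\delta)}\delta-L'(0).$$
For $1-\delta\le x<1$, it gives
$$0\le\frac{L_n(x)-L(x)}{1-x}\le L'(1)-\frac{1-L_n(1-\delta)}\delta.$$
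Both bounds tend to zero when first $n\to\infty$ and then $\delta\to0$. ∎

The last lemma is a local form of a classical functional equation; see Aczél [2].

**Lemma 4 (Scaling equation).** *Let $f$ be continuous on $(0,1)$ and nonconstant on an open subinterval $\Omega$. Let $\Lambda$ be a nondegenerate interval containing $1$, with $\rho\xi\in(0,1)$ for all $\rho\in\Lambda$ and $\xi\in\Omega$. Suppose that*
$$f(\rho\xi)=P(\rho)+Q(\rho)f(\xi)\qquad(\rho\in\Lambda,\ \xi\in\Omega).$$
*Then $f\in C^1(\Omega)$, and $\xi f'(\xi)=c_0+c_1f(\xi)$ on $\Omega$ for some constants $c_0,c_1$.*

*Proof.* Solve for $P$ and $Q$ using two points of $\Omega$ where $f$ takes different values. This shows that $P$ and $Q$ are continuous, with $Q(1)=1$. Choose $[\rho_1,\rho_2]\subset\Lambda$, with $\rho_1<\rho_2$, on which $Q>0$. Integration gives
$$\frac1\xi\int_{\rho_1\xi}^{\rho_2\xi}f=\int_{\rho_1}^{\rho_2}P+f(\xi)\int_{\rho_1}^{\rho_2}Q,$$
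so $f\in C^1(\Omega)$. The formulas for $P$ and $Q$ now show that they have one-sided derivatives at $1$. Differentiating the equation there gives the result. ∎
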